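# Iterated randomized rounding attains the hereditary integrality gap of set cover up to a constant factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A small integrality gap guarantees that fractional solutions have good decompositions into integral ones, but it does not say how to find them. We show that for set cover a *hereditary* guarantee is enough. Let $\rho$ be the largest integrality gap of a set cover instance over all nonnegative costs and all subsets of its constraints, and assume that the linear relaxation has a separation oracle. The results include the following:

1. Repeating randomized rounding, and re-solving the linear program after each round, gives an $O(\rho)$-approximation in expected polynomial time. The hidden constant is absolute. The algorithm needs neither the value of $\rho$ nor the structure that makes it small.

2. The same bound holds when each constraint must be covered a prescribed number of times. With $k\ge2$ cost functions and feasible budgets, all budgets can be met within a factor $O(\rho\log k)$.

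3. Up to constant factors, $\rho$ is determined by a halving condition at a single scale. In particular, a set system has $\epsilon$-nets of size $O(1/\epsilon)$ if, in every restriction, its sets above a fixed size can be properly colored with a fixed number of colors.

## 1 Introduction

Most approximation algorithms based on linear programming come with their own rounding procedure, which bounds the integrality gap and constructs the solution at the same time. Burch, Krumke, Marathe, Phillips, and Sundberg [BKM+98] isolated this step as a *decomposition algorithm* and showed how to use one as an oracle for multicriteria problems. Their framework leaves two difficulties. The decomposition algorithm must be devised anew for each problem. Also, $k$ criteria cost a factor $k$, unless solutions admit a very strong kind of union.

In this paper we address both difficulties for covering programs. Let $V$ be a set of $n$ elements, let $\mathcal E$ be a nonempty family of nonempty subsets of $V$, called *constraints*, and let $w\ge0$ be a cost vector. Writing $y(E)$ for $\sum_{v\in E}y_v$, we consider

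$$\text{(CP)}\qquad \text{minimize}\quad w\cdot y$$
$$\text{where}\quad\begin{cases} y(E)\ge b_E & \forall E\in\mathcal E\\ y_v\in\{0,1\} & \forall v\in V.\end{cases}$$

The *demands* $b_E$ equal 1 unless we say otherwise, which gives **Set Cover** in its hitting-set form. Arbitrary integers $1\le b_E\le|E|$ give **Set Multicover**. We write $\tau^*$ for the value of the relaxation in which $0\le y_v\le1$.

A *$\rho$-approximate decomposition* of a fractional cover $y\ge0$ is a distribution on integral covers $S$ with $\Pr[v\in S]\le\rho y_v$ for all $v$. The **hereditary gap** $\rho=\rho(\mathcal E)$ is the least number such that every fractional cover of every subfamily of $\mathcal E$ has a $\rho$-approximate decomposition. This definition always refers to unit demands. By linear programming duality [CV02], $\rho$ is also the supremum of the integrality gaps over all subfamilies and all nonnegative costs.

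Taking the elements with $y_v\ge1/n$ shows that $1\le\rho\le n$. Discarding constraints cannot increase $\rho$. Neither can deleting elements, since a decomposition of $y$ stays within the support of $y$.

Our main result (Theorem 4) is that one algorithm finds a cover of expected cost $O(\rho)\tau^*$ on every instance. Thus any proof that decompositions exist for all subfamilies yields an approximation algorithm, whether or not the proof is constructive.

### 1.1 Method overview

The algorithm $\mathrm{Round}(K)$ has a single parameter $K\ge1$. It starts with $X=\emptyset$ and repeats three steps until $X$ is feasible.

1. Solve the *residual program*: minimize $w\cdot y$ over $y\in[0,1]^{V\setminus X}$, subject to $y(E\setminus X)\ge b_E-|E\cap X|$ for all $E\in\mathcal E$. Call its value $\tau(X)$.
2. Form a sample $W$ by taking each $v\notin X$ independently with probability $\min(1,Ky_v)$.
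3. Add $W$ to $X$.

We assume throughout a separation oracle for the inequalities $y(E)\ge b_E$, so $\mathcal E$ may be exponentially large. While $X$ is infeasible, $y$ has total mass at least 1, and a round adds an element with probability at least $1-1/e$. The expected number of rounds is therefore at most $2n$.

The analysis uses only the following property. For $t\ge1$ and $0<\gamma<1$, we call $\mathcal E$ **$(t,\gamma)$-thin** if every $W\subseteq V$ has a random subset $T$ such that

- $T$ always meets every $E\in\mathcal E$ with $|E\cap W|\ge t$, and
- $\Pr[v\in T]\le1-\gamma$ for each $v\in W$.

The vector $\mathbf 1_W/t$ fractionally covers the constraints with $|E\cap W|\ge t$. Decomposing it shows that

$$\mathcal E\text{ is }\Big(\frac{\rho}{1-\gamma},\ \gamma\Big)\text{-thin for every }0<\gamma<1.\tag{1}$$

We show that a round with $K=O(\rho)$ reduces the expected residual value by a constant factor. The idea is that $T$ carries little information about $W$. We can therefore draw a second sample $W'$, resembling a fresh one, whose subset $T'$ lies inside $W$. A constraint missed by $W$ is missed by $T'$, so it contains fewer than $t$ elements of $W'$. Its fractional mass must then sit on elements that $W'$ is unusually unlikely to contain. Those elements support a cheaper fractional cover. The sets $T$, $W'$, and $T'$ appear only in the analysis.

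### 1.2 Applications

In **Multicriteria Set Multicover** we are given $k$ nonnegative linear cost functions, each with a budget. The general bound of [BKM+98, Theorem 5] is $\rho k$, provided a $\rho$-approximate decomposition algorithm is available. Their logarithmic bound [BKM+98, Theorem 6] needs a union of solutions whose budgeted costs are at most the *minimum* over its parts, and they ask whether weaker unions can give similar bounds. We obtain $O(\rho\log k)$ using ordinary set union, under which costs add. This gives a positive answer for covering programs of bounded hereditary gap.

In **$d$-Interval Stabbing**, each constraint is a union of at most $d$ intervals of a linear order on $V$. We obtain an $O(d)$-approximation with arbitrary costs when the order is *not given*.

An **$\epsilon$-net** for a probability measure on $V$ is a subset of its support meeting every constraint of measure at least $\epsilon$. We show that hereditary colorability gives nets of size $O(1/\epsilon)$. For unit costs, we also show that the existence of small nets on all subsets of $V$ suffices for an approximation algorithm.

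Heredity is a real restriction. In a graph consisting of $r$ long, internally disjoint $s$-$t$ paths, the $s$-$t$ cuts contain arbitrary $r$-partite hypergraphs as subfamilies, and their gap can approach $r/2$ [AHK96]. Our bounds are therefore weak for shortest paths. We treat only 0/1 constraint matrices, and our constants are large.

### 1.3 Comparison to related work

*Randomized rounding* [RT87] gives a ratio of $O(\log|\mathcal E|)$ for set cover. Carr and Vempala [CV02] convert an algorithm with a guarantee relative to $\tau^*$ into a decomposition algorithm, but they need that algorithm as input. The decomposition method of Carr, Haddadan, and Phillips [CHP23] assumes only a finite gap, but its guarantee is exponential in the size of the support. Feige and Jozeph [FJ15] give evidence that small gaps do not in general imply efficient rounding.

The closest analogue of our result is Bansal's algorithm [Ban10], which matches hereditary discrepancy within a logarithmic factor. The case $\rho=1$ is that of balanced matrices, which Berge [Ber72] characterized by a two-coloring property. Theorem 5 is an approximate counterpart of that characterization.

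*Net-based algorithms* give the best general bounds we know of under our hypothesis. A system of hereditary gap $\rho$ has VC dimension $O(\rho)$, so [HW87, BG95, ERS05] give ratio $O(\rho\log(2\tau^*))$ for unit costs. Improving on this within their framework requires a procedure for finding smaller nets.

Quasi-uniform sampling [Var10, CGKS12] handles arbitrary costs, and it extends to multicover [BP12]; see also [CCH12]. It requires low *shallow cell complexity*, meaning few distinct small traces on each subset of $V$. Mustafa's simple net algorithm [Mus19] is analyzed under the same kind of assumption. A small hereditary gap does not imply this assumption: unions of two intervals already have quadratically many traces of size two.

Our proof borrows three ideas. The first is the sample compression argument of Littlestone and Warmuth [LW86]. The second is resampling from a posterior distribution, as in the proof in [MNSZ22] of the spread lemma of [ALWZ21]. The third, used for multiple coverage and many criteria, is boosting [FS97].

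Section 2 proves the general results. Section 3 gives the applications. Two proofs are deferred to the appendices.

## 2 Approximations from the existence of decompositions

In this section we first prove the resampling lemma. We then treat one criterion, multiple coverage, and many criteria. Logarithms are natural, $H$ denotes entropy, and $h$ is the binary entropy function. A *$p$-sample* contains each element $v$ independently with probability $p_v$.

### 2.1 Resampling

We use the Bretagnolle–Huber inequality [Tsy09, Lemma 2.6]. For distributions $\mu_0,\mu_1$ on a finite set, with $D$ denoting relative entropy, it states that

$$\sum_\zeta\min\big(\mu_0(\zeta),\mu_1(\zeta)\big)\ \ge\ \tfrac12\exp\big(-D(\mu_1\|\mu_0)\big).\tag{2}$$

**Lemma 1** *Let $p\in[0,1]^V$ have support $U$, and let $A_1,\dots,A_r$ partition $U$. Let $W$ be a $p$-sample, and let $T\subseteq W$ be a random set that always meets every $E\in\mathcal E$ with $|E\cap W|\ge t$. For $v\in U$, put $\gamma_v=\Pr[v\notin T\mid v\in W]$. Then there are a vector $z=z(W)$ with $0\le z\le p$, and numbers $I_v\ge0$, such that:*

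*(a) $z(E)\le t$ for every $E\in\mathcal E$ disjoint from $W$.*

*(b) For each $j$,*
$$\sum_{v\in A_j}I_v\ \le\sum_{v\in A_1\cup\dots\cup A_j}p_v\,h(\gamma_v).$$

*(c) For each $v\in U$ with $\gamma_v>0$,*
$$\mathrm E[z_v]\ \ge\ \frac{\gamma_vp_v}{2}\exp\Big(-\frac{I_v}{\gamma_vp_v}\Big).$$

**Proof.** Write $A_{\le j}=A_1\cup\dots\cup A_j$, and define

$$Z_j(W,T)=\big(W\setminus A_j,\ T\cap A_{\le j}\big).$$

Start with $(W^0,T^0)=(W,T)$. For $j=1,\dots,r$, use fresh randomness to draw $(W^j,T^j)$ from the distribution of $(W,T)$, conditioned on $Z_j$ taking the value $Z_j(W^{j-1},T^{j-1})$. Every pair $(W^j,T^j)$ then has the same distribution as $(W,T)$. Set

$$z_v=\min\big(p_v,\ \Pr[v\in W^r\mid W^0]\big).$$

*Proof of (a).* We show by induction that $T^j\subseteq W^0$. Inside $A_{\le j}$, the set $T^j$ agrees with $T^{j-1}$. Outside $A_{\le j}$, the set $W^j$ still agrees with $W^0$, and $T^j\subseteq W^j$. This completes the induction.

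If $E$ misses $W^0$, it therefore misses $T^r$, which forces $|E\cap W^r|<t$. Taking expectations given $W^0$ yields $z(E)\le t$.

*Proof of (b).* Fix $j$, and abbreviate $A=A_j$, $A^+=A_{\le j}$, and $Z=Z_j(W,T)$. Let $W_v$ and $T_v$ be the indicators of $v\in W$ and $v\in T$. For $v\in A$, the variable $Z$ determines $T_v$, and we define

$$I_v=I(W_v;Z\mid T_v)=H(W_v\mid T_v)-H(W_v\mid Z).$$

The pair $(W\cap A,Z)$ determines $W$, whose coordinates are independent. Hence

$$\sum_{v\in A}H(W_v\mid Z)\ \ge\ H(W\cap A\mid Z)\ \ge\ \sum_{v\in U}H(W_v)-H(Z).$$

Subadditivity of entropy gives

$$H(Z)\ \le\sum_{v\in U\setminus A}H(W_v)+\sum_{v\in A^+\setminus A}H(T_v\mid W_v)+\sum_{v\in A}H(T_v).$$

Combine these two bounds, using $H(W_v)-H(T_v)=H(W_v\mid T_v)-H(T_v\mid W_v)$. The result is

$$\sum_{v\in A}I_v\ \le\sum_{v\in A^+}H(T_v\mid W_v)=\sum_{v\in A^+}p_v\,h(\gamma_v).$$

*Proof of (c).* Let $v\in A$, and put $q(\zeta)=\Pr[v\in W\mid Z=\zeta]$. Steps after the $j$th do not change whether $v$ is in the sample. Therefore

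$$\Pr[v\in W^r\mid W^0]=\mathrm E\big[q(Z_j(W^{j-1},T^{j-1}))\mid W^0\big].$$

Since $x\mapsto\min(p_v,x)$ is concave, $\mathrm E[z_v]\ge\mathrm E[\min(p_v,q(Z))]$.

Let $\mu_0$ be the distribution of $Z$ given $v\notin T$, and let $\mu_1$ be its distribution given $v\in W\setminus T$. Note that $\Pr[v\notin T]=1-p_v+\gamma_vp_v\ge\gamma_v$. For each value $\zeta$ in which $v\notin T$, we thus have

$$\Pr[Z=\zeta]\,p_v\ge\gamma_vp_v\,\mu_0(\zeta),\qquad \Pr[Z=\zeta]\,q(\zeta)=\gamma_vp_v\,\mu_1(\zeta).$$

Summing over these values and applying (2) gives

$$\mathrm E[z_v]\ge\tfrac12\gamma_vp_v\exp\big(-D(\mu_1\|\mu_0)\big).$$

Finally, expand $I(W_v;Z\mid T_v)$ as a weighted sum of relative entropies over the values of $(W_v,T_v)$. All terms are nonnegative, and the term for $(1,0)$ is $\gamma_vp_vD(\mu_1\|\mu_0)$. So $D(\mu_1\|\mu_0)\le I_v/(\gamma_vp_v)$. ■

We now choose the partition to suit the costs. Define

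$$\beta(\gamma)=\frac\gamma2\exp\Big(-\frac{4h(\gamma)}{\gamma}\Big).$$

Direct calculation gives $\beta(15/16)>1/6$. The bound $h(\gamma)\le\gamma\ln(e/\gamma)$ gives $\beta(\gamma)\ge\gamma^5/110$.

**Lemma 2** *Let $\mathcal E$ be $(t,\gamma)$-thin, let $w\ge0$, and let $W$ be a $p$-sample. There is a vector $z=z(W)$ with $0\le z\le p$ such that $z(E)\le t$ for every $E\in\mathcal E$ disjoint from $W$, and*

$$\mathrm E[w\cdot z]\ \ge\ \beta(\gamma)\,w\cdot p.$$

**Proof.** We may assume $w\cdot p>0$. Given $W$, draw $T$ as in the definition of thinness. By adding elements of $W$ to $T$ at random, we arrange that $\gamma_v=\gamma$ for every $v$ in the support of $p$.

List this support as $v_1,v_2,\dots$ in order of nonincreasing cost, and let $P_i=p_{v_1}+\dots+p_{v_i}$. For each integer $j$, possibly negative, block $j$ consists of those $v_i$ with $2^j\le P_i<2^{j+1}$. Apply Lemma 1 to the nonempty blocks, in increasing order of $j$. By (b), the numbers $I_v$ in block $j$ sum to at most $2^{j+1}h(\gamma)$.

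Let $\omega_j$ be the largest cost in a nonempty block $j$. Consider the nonincreasing step function equal to $w_{v_i}$ on $(P_{i-1},P_i]$. Its integral is $w\cdot p$, and it is at least $\omega_j$ on $(2^{j-1},2^j]$. Hence $\sum_j\omega_j2^{j-1}\le w\cdot p$, and

$$\sum_vw_vI_v\ \le\ h(\gamma)\sum_j\omega_j2^{j+1}\ \le\ 4h(\gamma)\,w\cdot p.$$

Now apply (c), and then Jensen's inequality with weights proportional to $w_vp_v$:

$$\mathrm E[w\cdot z]\ \ge\ \frac\gamma2\,(w\cdot p)\exp\Big(-\frac{\sum_vw_vI_v}{\gamma\,w\cdot p}\Big)\ \ge\ \beta(\gamma)\,w\cdot p.\qquad■$$

**A compression view:** With unit costs, one block suffices. We reveal $T$ and redraw the rest of $W$, and $T$ is too small to say much about a typical element. With general costs, the many cheap elements of $T$ could encode the entire expensive part of $W$. The proof therefore works from expensive blocks to cheap ones. When a block is redrawn, we do not condition on the cheaper part of $T$. That part stays inside the original sample automatically, since the cheaper part of $W$ has not yet changed.

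### 2.2 One criterion

**Theorem 3** *Let $\mathcal E$ be $(t,\gamma)$-thin, with unit demands. If $0<\beta\le\beta(\gamma)$ and $K\ge2t/\beta$, then $\mathrm{Round}(K)$ returns a cover of expected cost at most $(2K/\beta)\,\tau^*$.*

**Proof.** Consider a round that starts from $X$ with optimal residual solution $y$, extended by zero on $X$. Let $p_v=\min(1,Ky_v)$. The expected cost of the round is $w\cdot p\le K\tau(X)$.

Take $z$ from Lemma 2, and put

$$y'=\frac{p-z}{K-t}\in[0,1]^V.$$

Suppose $E$ misses $X\cup W$. Then no element of $E$ has $p_v=1$, so $p(E)=Ky(E)\ge K$. Since $z(E)\le t$, we get $y'(E)\ge1$. Thus the restriction of $y'$ to $V\setminus(X\cup W)$ is feasible for the next residual program. It follows that

$$\mathrm E[\tau(X\cup W)]\ \le\ \frac{(1-\beta)K}{K-t}\,\tau(X)\ \le\ \frac{1-\beta}{1-\beta/2}\,\tau(X)\ \le\ \Big(1-\frac\beta2\Big)\tau(X).$$

The expected total cost is at most $K\tau^*\sum_{i\ge0}(1-\beta/2)^i=(2K/\beta)\tau^*$. ■

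**Theorem 4** *There is a randomized algorithm that, given a set cover instance of hereditary gap $\rho$ with a separation oracle, runs in expected polynomial time and returns a cover of expected cost at most $4608\,\rho\,\tau^*$. It is not given $\rho$.*

*Given also a bound $\bar\rho\ge\rho$ and a rational fractional cover $y$, we can list an $O(\bar\rho)$-approximate decomposition of $y$ in expected polynomial time.*

**Proof.** By (1), $\mathcal E$ is $(16\rho,15/16)$-thin. Apply Theorem 3 with $\beta=1/6$. For every $K\ge192\rho$, the expected cost of $\mathrm{Round}(K)$ is at most $12K\tau^*$.

Run $\mathrm{Round}(K)$ for every power of two $K$ with $1\le K\le384n$, and keep the cheapest cover. Since $\rho\le n$, one of these values lies in $[192\rho,384\rho)$. This proves the first statement.

For the second, repeat $\mathrm{Round}(192\bar\rho)$ until the cost is at most $4608\bar\rho\,\tau^*$. By Markov's inequality, this takes at most two trials in expectation. Carr and Vempala [CV02] prove that, given a procedure returning a cover of cost at most $r\tau^*$ for each nonnegative cost vector, one can list an $r$-approximate decomposition using polynomial time and polynomially many calls to the procedure. ■

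The dependence on $\rho$ is optimal up to the constant, even for algorithms that do not use the relaxation. Instances whose constraints have $d\ge3$ elements satisfy $\rho\le d$, and approximating them within $d-1-\epsilon$ is $\mathcal{NP}$-hard [DGKR05].

Theorem 3 also has a structural consequence.

**Theorem 5** *Every $(t,\gamma)$-thin family has hereditary gap $O(t/\gamma^{10})$. If $t_0$ is the least positive integer for which $\mathcal E$ is $(t_0,1/2)$-thin, then $\rho=\Theta(t_0)$, with absolute constants.*

**Proof.** Thinness passes to subfamilies. Applying Theorem 3 with $K=2t/\beta(\gamma)$ to every subfamily and every cost vector gives $\rho\le4t/\beta(\gamma)^2$. Conversely, (1) gives $t_0\le\lceil2\rho\rceil$. ■

Some polynomial dependence on $1/\gamma$ is necessary. The family of all nonempty subsets of $V$ is $(2,1/n)$-thin, as we see by omitting one uniformly random element of $V$. Its subfamily of $\lceil n/2\rceil$-element sets has gap at least $n/4$.

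### 2.3 Multiple coverage

The next theorem allows arbitrary demands, although $\rho$ still refers to unit demands. It also shows that the residual value after a single round falls exponentially with the sampling rate. We prove it in Appendix A.

**Theorem 6** *There is an absolute constant $c$ with the following property. Let $\mathcal E$ have hereditary gap $\rho$, and let $y\in[0,1]^V$ satisfy $y(E)\ge b_E$ for all $E\in\mathcal E$, where the demands are arbitrary positive integers. Let $\lambda\ge1$ and $K\ge c\rho\lambda$. If $W$ contains each $v$ independently with probability $\min(1,Ky_v)$, then for every cost vector $w\ge0$,*

$$\mathrm E[\tau(W)]\ \le\ e^{-\lambda}\,w\cdot y.$$

**Theorem 7** *Given a set multicover instance with a separation oracle, whose family has hereditary gap $\rho$, we can find a solution of expected cost $O(\rho)\tau^*$ in expected polynomial time.*

**Proof.** Each residual program is a multicover instance obtained by deleting elements and discarding satisfied constraints. Its hereditary gap is therefore at most $\rho$.

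For $K\ge c\rho$, Theorem 6 with $\lambda=1$ shows that each round of $\mathrm{Round}(K)$ multiplies the expected residual value by at most $1/e$. The expected total cost is at most $2K\tau^*$. As before, we try all powers of two up to $2cn$. ■

### 2.4 Many criteria

We now have nonnegative linear cost functions $f_1,\dots,f_k$, where $k\ge2$, and budgets $B_1,\dots,B_k$.

**Theorem 8** *Consider a set multicover instance with a separation oracle, whose family has hereditary gap $\rho$. Suppose some solution meets all $k$ budgets. In expected polynomial time we can find a solution $S$ that, with probability at least $1/2$, satisfies*

$$f_i(S)\le O(\rho\log k)\,B_i\qquad\forall\,1\le i\le k.$$

**Proof.** Delete every element that by itself exceeds some budget. Criteria with zero budget now vanish, and we scale the others so that their budgets are 1. Every coefficient of every $f_i$ is then at most 1. Find a feasible fractional solution $y$ with $f_i(y)\le1$ for all $i$. Let $w$ be the cost vector of $\sum_if_i$, so that $w\cdot y\le k$.

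Put $\lambda=\max(1,\ln k)$, and suppose $c\rho\lambda\le K<2c\rho\lambda$. Draw $W$ as in Theorem 6. Since $e^x\le1+2x$ on $[0,1]$, independence gives $\mathrm E[e^{f_i(W)}]\le e^{2K}$. By Markov's inequality and a union bound, with probability at least $3/4$,

$$f_i(W)\le2K+\ln(4k)\qquad\forall\,i.$$

Theorem 6 gives $\mathrm E[\tau(W)]\le e^{-\lambda}k\le1$. Complete $W$ to a solution $W\cup R$ by applying Theorem 7 to the residual instance with costs $w$. Then $\mathrm E[w(R)]=O(\rho)$. With probability at least $3/4$, we therefore have $f_i(R)\le w(R)=O(\rho)$ for all $i$.

Both events hold with probability at least $1/2$. To remove the need to know $\rho$, try all powers of two $K\le2cn\lambda$, and keep the solution whose largest scaled cost is smallest. ■

If $f_k$ is an integer-valued objective to be minimized, use binary search to find the least integer $B_k$ for which the relaxation in the proof is feasible. This value is at most the constrained optimum.

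The dependence on $k$ is nearly optimal. Pairwise disjoint constraints have $\rho=1$. Even for these, the largest of $k$ costs cannot be approximated within $O(\log^{1-\epsilon}k)$ unless $\mathcal{NP}$ has quasi-polynomial-time algorithms [KKZ15].

## 3 Applications

### 3.1 Hidden structure

The algorithms use only the linear program. The structure that bounds $\rho$ need not be available to them.

**Theorem 9** *Suppose every constraint is a union of at most $d$ members of a family of hereditary gap $\rho_0$. Given a separation oracle for the constraints, we obtain ratio $O(d\rho_0)$ for weighted multicover and $O(d\rho_0\log k)$ for $k$ feasible budgets. Neither the underlying family nor the representations as unions need be given.*

**Proof.** Let $y$ fractionally cover a subfamily. Each of its constraints has a part of $y$-mass at least $1/d$. The vector $dy$ covers these parts, so it has a $\rho_0$-approximate decomposition into sets that meet them all. Hence $\rho\le d\rho_0$, and Theorems 7 and 8 apply. ■

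Interval matrices are totally unimodular, so they have $\rho_0=1$. This gives ratio $O(d)$ for **$d$-Interval Stabbing** from the incidence matrix alone. Finding a suitable order is $\mathcal{NP}$-hard already for $d=2$ [GGKS95].

Known geometric bounds can also be used directly. Covering points in the plane by weighted disks has $\rho=O(1)$ [CGKS12]. Theorem 8 therefore gives ratio $O(\log k)$ for its $k$-criteria version with arbitrary demands, independently of the numbers of points and disks.

### 3.2 Colorings and nets

Call $\mathcal E$ *hereditarily $(t,q)$-colorable* if every $W\subseteq V$ has a coloring with $q\ge2$ colors in which no trace $E\cap W$ of size at least $t$ is monochromatic.

**Theorem 10** *A hereditarily $(t,q)$-colorable family has hereditary gap $O(tq^{10})$. In particular, for every probability measure on $V$ and every $0<\epsilon\le1$, it has an $\epsilon$-net of size $O(tq^{10}/\epsilon)$.*

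**Proof.** Given $W$, let $T$ be the complement in $W$ of a uniformly random color class. This shows that $\mathcal E$ is $(t,1/q)$-thin, and Theorem 5 bounds $\rho$.

For a probability measure $\mu$, the vector $\mu/\epsilon$ fractionally covers all constraints of measure at least $\epsilon$. Some set in its decomposition has at most $\rho/\epsilon$ elements. ■

The superlinear lower bounds for nets in [Alo12, PT13] use configurations in which every dense subset contains a whole range. Theorem 10 shows that a Ramsey-type obstruction is unavoidable: a class without linear nets has unbounded chromatic number at every trace threshold $t$.

Theorem 10 also shows that, in a hereditarily $(t,2)$-colorable family, the constraints of size at least $s$ have a fractional packing of covers of value $\Omega(s/t)$. This is the fractional form of a question about decomposing multiple coverings [PPT13]. We do not prove the version asking for disjoint covers.

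### 3.3 Unit costs

For unit costs, a hypothesis about unit costs is enough. The proof is in Appendix B.

**Theorem 11** *Let $g\ge1$ be nondecreasing. Suppose that for every nonempty $W\subseteq V$ and every $0<\epsilon\le1$, the uniform measure on $W$ has an $\epsilon$-net of size at most $g(1/\epsilon)/\epsilon$. With unit costs, unit demands, and a separation oracle, we can find a cover of expected size $O(g(48\tau^*))\,\tau^*$ in expected polynomial time. Neither $g$ nor a procedure for finding nets is required.*

This removes the net-finding assumption from [BG95, ERS05]. For example, the nets of [AES10] now give ratio $O(\log\log(3+\tau^*))$ for hitting axis-parallel rectangles with a given set of points, even when the input consists only of the incidences.

## References

[AES10] B Aronov, E Ezra, and M Sharir. Small-size $\epsilon$-nets for axis-parallel rectangles and boxes. *SIAM Journal on Computing*, 39, 2010.

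[AHK96] R Aharoni, R Holzman, and M Krivelevich. On a theorem of Lovász on covers in $r$-partite hypergraphs. *Combinatorica*, 16, 1996.

[Alo12] N Alon. A non-linear lower bound for planar epsilon-nets. *Discrete & Computational Geometry*, 47, 2012.

[ALWZ21] R Alweiss, S Lovett, K Wu, and J Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194, 2021.

[Ban10] N Bansal. Constructive algorithms for discrepancy minimization. In *IEEE Symposium on Foundations of Computer Science*, 2010.

[Ber72] C Berge. Balanced matrices. *Mathematical Programming*, 2, 1972.

[BG95] H Brönnimann and M Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete & Computational Geometry*, 14, 1995.

[BKM+98] C Burch, S Krumke, M Marathe, C Phillips, and E Sundberg. Multicriteria approximation through decomposition. Report LA-UR 97-5198, Los Alamos National Laboratory, 1998.

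[BP12] N Bansal and K Pruhs. Weighted geometric set multi-cover via quasi-uniform sampling. In *European Symposium on Algorithms*, 2012.

[CCH12] C Chekuri, K Clarkson, and S Har-Peled. On the set multicover problem in geometric settings. *ACM Transactions on Algorithms*, 9, 2012.

[CGKS12] T Chan, E Grant, J Könemann, and M Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *ACM-SIAM Symposium on Discrete Algorithms*, 2012.

[CHP23] R Carr, A Haddadan, and C Phillips. Fractional decomposition tree algorithm: a tool for studying the integrality gap of integer programs. *Discrete Optimization*, 47, 2023.

[CV02] R Carr and S Vempala. Randomized metarounding. *Random Structures & Algorithms*, 20, 2002.

[DGKR05] I Dinur, V Guruswami, S Khot, and O Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34, 2005.

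[ERS05] G Even, D Rawitz, and S Shahar. Hitting sets when the VC-dimension is small. *Information Processing Letters*, 95, 2005.

[FJ15] U Feige and S Jozeph. Separation between estimation and approximation. In *Innovations in Theoretical Computer Science*, 2015.

[FS97] Y Freund and R Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.

[GGKS95] P Goldberg, M Golumbic, H Kaplan, and R Shamir. Four strikes against physical mapping of DNA. *Journal of Computational Biology*, 2, 1995.

[HW87] D Haussler and E Welzl. $\epsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

[KKZ15] A Kasperski, A Kurpisz, and P Zieliński. Approximability of the robust representatives selection problem. *Operations Research Letters*, 43, 2015.

[LW86] N Littlestone and M Warmuth. Relating data compression and learnability. Manuscript, 1986.

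[MNSZ22] E Mossel, J Niles-Weed, N Sun, and I Zadik. A second moment proof of the spread lemma. Preprint, 2022.

[Mus19] N Mustafa. Computing optimal epsilon-nets is as easy as finding an unhit set. In *International Colloquium on Automata, Languages, and Programming*, 2019.

[PPT13] J Pach, D Pálvölgyi, and G Tóth. Survey on decomposition of multiple coverings. In *Geometry: Intuitive, Discrete, and Convex*. Springer, 2013.

[PT13] J Pach and G Tardos. Tight lower bounds for the size of epsilon-nets. *Journal of the American Mathematical Society*, 26, 2013.

[RT87] P Raghavan and C Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7, 1987.

[Tsy09] A Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[Var10] K Varadarajan. Weighted geometric set cover via quasi-uniform sampling. In *ACM Symposium on the Theory of Computing*, 2010.

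## Appendix A: Exponential decay of the residual value

**Proof of Theorem 6.** Put $t=16\rho$ and $\beta=1/6$, so that the conclusion of Lemma 2 holds with these values. Let $m=\lceil144\lambda\rceil$ and $c=7\cdot10^5$. Then

$$m\ge\frac{24}{\beta},\qquad K\ge\frac{48\,tm}{\beta},\qquad K\ge6.\tag{3}$$

The elements of $G=\{v:y_v\ge1/K\}$ always belong to $W$. Let $U=\{v:0<y_v<1/K\}$. For each constraint, put

$$E^\circ=E\cap U,\qquad b'_E=b_E-|E\cap G|.$$

Since $y\le1$, we have $y(E^\circ)\ge b'_E$. The constraint is unsatisfied by $W$ exactly when $|E^\circ\cap W|<b'_E$. If $b'_E\ge1$, its *class* is the least power of two $b\ge b'_E$.

For each class $b$, we construct a random set $F_b\subseteq U$ that has small expected fractional cost but carries at least half the mass of $E^\circ$ for every unsatisfied constraint $E$ of that class.

*Construction.* Fix $b$. Put $J=mb$, and let $p_v=Ky_v/J$ on $U$ and $p_v=0$ elsewhere. Run $J$ stages. In each stage, every element of $U$ not chosen earlier is chosen independently with probability $p_v$.

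Overall, elements are chosen independently, with probabilities at most $Ky_v$. We can therefore couple this process with $W$ so that every chosen element lies in $W$. For different classes, take these couplings to be independent given $W$.

In stage $\ell$, condition on the earlier stages of this process. Apply Lemma 2 with probabilities $p_v$ on the unchosen elements of $U$, probability zero elsewhere, and costs

$$w_v\exp\Big(-\sum_{i<\ell}z^i_v/p_v\Big)$$

on those elements. Call the resulting vector $z^\ell$. Define

$$F_b=\Big\{v\in U:\ v\text{ is never chosen, and }\sum_{\ell=1}^Jz^\ell_v<\beta Jp_v/4\Big\}.$$

*The cost of $F_b$.* Let

$$\Phi_\ell=\sum_v w_vp_v\exp\Big(-\sum_{i\le\ell}z^i_v/p_v\Big),$$

where the sum is over the elements of $U$ still unchosen after stage $\ell$. Removing chosen elements only lowers this sum. Since $e^{-x}\le1-x/2$ on $[0,1]$, Lemma 2 gives

$$\mathrm E[\Phi_\ell]\le(1-\beta/2)\,\mathrm E[\Phi_{\ell-1}].$$

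Hence $\mathrm E[\Phi_J]\le e^{-\beta J/2}\,w\cdot p$. Each $v\in F_b$ contributes at least $e^{-\beta J/4}w_vp_v$ to $\Phi_J$. As $p$ is proportional to $y$ on $U$,

$$\mathrm E\Big[\sum_{v\in F_b}w_vy_v\Big]\ \le\ e^{-\beta J/4}\,w\cdot y\ \le\ e^{-6\lambda b}\,w\cdot y.\tag{4}$$

*The mass of an unsatisfied constraint.* Let $E$ have class $b$ and be unsatisfied by $W$. No element is chosen twice, so fewer than $b$ stages choose an element of $E$. In those stages, $z^\ell(E)\le p(E^\circ)$. In all other stages, $z^\ell(E)\le t$.

Let $R=E^\circ\setminus(W\cup F_b)$. Its elements are never chosen and lie outside $F_b$. Therefore

$$\frac{\beta J}{4}\,p(R)\ \le\ \sum_{\ell=1}^Jz^\ell(E)\ \le\ Jt+b\,p(E^\circ).$$

Substitute $p=Ky/J$ and $J=mb$. Using (3) and $b<2b'_E\le2y(E^\circ)$, we obtain

$$y(R)\ \le\ \frac{4tmb}{\beta K}+\frac{4y(E^\circ)}{\beta m}\ \le\ \frac b{12}+\frac{y(E^\circ)}6\ \le\ \frac{y(E^\circ)}3.$$

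Also, $y(E^\circ\cap W)\le b'_E/K\le y(E^\circ)/6$. It follows that

$$y\big((E\cap F_b)\setminus W\big)\ \ge\ y(E^\circ)/2\ \ge\ b'_E/2.\tag{5}$$

*The residual solution.* Let $y'$ equal $2y$ on $(\bigcup_bF_b)\setminus W$ and zero elsewhere. Its entries are at most $2/K\le1$. By (5), it meets every residual demand. By (4),

$$\mathrm E[\tau(W)]\ \le\ \mathrm E[w\cdot y']\ \le\ 2\sum_{b=1,2,4,\dots}e^{-6\lambda b}\,w\cdot y\ \le\ 4e^{-6\lambda}\,w\cdot y\ \le\ e^{-\lambda}\,w\cdot y.\qquad■$$

## Appendix B: Rounding from the existence of nets

**Proof of Theorem 11.** Suppose $K\ge384\,g(48\tau^*)$, and put $t=K/12$. Consider a round of $\mathrm{Round}(K)$ with residual value $\tau$, where $1\le\tau\le\tau^*$. Let $p$ be its vector of sampling probabilities, and let $M=p(V)\le K\tau$.

We choose $T\subseteq W$ as follows.

- If $|W|<t$, let $T=\emptyset$.
- If $t\le|W|\le4K\tau$, let $T$ be a smallest $(t/|W|)$-net for the uniform measure on $W$. Since $|W|/t\le48\tau^*$, we have $|T|\le|W|\,g(48\tau^*)/t\le|W|/32$.
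- If $|W|>4K\tau$, let $T=W$.

In each case, $T$ meets every constraint having at least $t$ elements in $W$.

Given $v\in W$, the variable $|W|-1$ has mean and variance at most $K\tau$. Chebyshev's inequality gives

$$\Pr\big[\,|W|>4K\tau\mid v\in W\big]\ \le\ \frac{K\tau}{(2K\tau)^2}\ \le\ \frac1{32}.$$

Multiplying by $p_v$ and summing shows that the third case contributes at most $M/32$ to $\mathrm E[|T|]$. Hence $\mathrm E[|T|]\le M/16$. In the notation of Lemma 1, this says that

$$\bar\gamma=\frac1M\sum_v\gamma_vp_v\ \ge\ \frac{15}{16}.$$

Apply Lemma 1 with a single block. By (b) and the concavity of $h$, we have $\sum_vI_v\le Mh(\bar\gamma)$. By (c) and Jensen's inequality with weights proportional to $\gamma_vp_v$,

$$\mathrm E[z(V)]\ \ge\ \frac{\bar\gamma M}{2}\exp\Big(-\frac{h(\bar\gamma)}{\bar\gamma}\Big)\ \ge\ \frac M6.$$

As in Theorem 3, the vector $(p-z)/(K-t)$ covers all remaining constraints. Its expected mass is at most

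$$\frac56\cdot\frac{K}{K-t}\,\tau=\frac{10}{11}\,\tau.$$

So $\mathrm{Round}(K)$ returns a cover of expected size at most $11K\tau^*$.

Finally, try every power of two $K\le768n$ and keep the smallest cover. If $g(48\tau^*)\le n$, one of these values lies in $[384\,g(48\tau^*),\,768\,g(48\tau^*))$, and the bound follows. Otherwise every cover has size at most $n\le g(48\tau^*)\,\tau^*$. ■
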